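\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\B{{\bf B}} \def\C{{\bf C}} \def\D{{\bf D}} \def\I{{\bf I}}
\def\K{{\bf K}} \def\M{{\bf M}} \def\PP{{\bf P}} \def\Q{{\bf Q}}
\def\R{{\bf R}} \def\U{{\bf U}} \def\V{{\bf V}} \def\W{{\bf W}}
\def\X{{\bf X}} \def\Y{{\bf Y}} \def\Z{{\bf Z}} \def\0{{\bf 0}}
\def\rr{{\bf r}} \def\uu{{\bf u}} \def\x{{\bf x}} \def\y{{\bf y}} \def\z{{\bf z}}
\def\Ome{\boldsymbol{\Omega}} \def\Si{\boldsymbol{\Sigma}}
\def\OM{{\mathcal O}} \def\RB{{\mathbb R}} \def\EB{{\mathbb E}} \def\PB{{\mathbb P}}
\def\tr{\mathrm{tr}} \def\rk{\mathrm{rank}}

\title{Symmetric Matrix Approximation via Column Selection:\\ An Elementary Proof of the Optimal Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

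\begin{document}
\maketitle

\begin{abstract}
The prototype model approximates a symmetric $n\times n$ matrix by projecting it, on both sides, onto the span of $c$ of its columns. Wang, Luo, and Zhang proved that $c=3k\epsilon^{-1}(1+o(1))$ efficiently computable columns bring the expected Frobenius error within a factor $1+\epsilon$ of the best rank-$k$ error. Their proof rests on randomized SVD, dual set sparsification, and a two-sided adaptive sampling theorem.

We give a short proof that uses none of these tools. First, a deterministic inequality bounds the excess error by the residual of the top $k$ eigenvectors. Second, a determinant identity bounds this residual under volume sampling. Third, volume sampling from a Gaussian sketch with $\OM(c)$ rows raises the probability of any subset by at most a constant factor. The resulting algorithm needs only $\lceil 3k/\epsilon\rceil$ columns, $\OM(n^2c)$ time, and $\OM(nc)$ memory. The deterministic inequality also gives a short analysis of the original algorithm.
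\end{abstract}

\section{Introduction}

Kernel methods work with symmetric positive semidefinite (SPSD) matrices that are often too large to store or factorize. A common remedy is to keep a matrix $\C\in\RB^{n\times c}$ of $c$ columns of the matrix $\K\in\RB^{n\times n}$ and to replace $\K$ by $\C\U\C^T$. The best $\U$ in the Frobenius norm gives the \emph{prototype model} \citep{halko2011,wang2013,wang2016}:
\begin{equation}\label{eq:model}
\tilde\K \;=\; \C\big(\C^\dag\K(\C^\dag)^T\big)\C^T .
\end{equation}

Let $\K_k$ be the best rank-$k$ approximation to $\K$. The main theorem of \citet[Theorem~3]{wang2016} states that for every symmetric $\K$, definite or not, the near-optimal+adaptive algorithm finds $c=3k\epsilon^{-1}(1+o(1))$ columns with
\begin{equation}\label{eq:goal}
\EB\|\K-\tilde\K\|_F\;\le\;(1+\epsilon)\|\K-\K_k\|_F ,
\end{equation}
in $\OM(n^2c+nk^3\epsilon^{-2/3})$ time and $\OM(nc)$ memory. They also showed that the order $k/\epsilon$ cannot be improved.

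{\bf The Existing Proof.}
The argument of \citet{wang2016} is brief, but it stands on several substantial results. It starts from the relative-error theorem of \citet{boutsidis2014near}, which combines a randomized SVD, a barrier argument extending that of \citet{batson2009}, and adaptive sampling. It then extracts a rank-$k$ subspace with a lemma of \citet{boutsidis2014cur}, and handles the second projection with the two-sided adaptive sampling theorem of \citet{wang2013}.

{\bf The Present Proof.}
We follow one nonnegative quantity, $\|\K_k-\C\C^\dag\K_k\|_F^2$, which controls the excess error of both projections at once. Since it bounds only the excess, losing a constant factor on it is harmless. It is therefore enough to draw the columns from a distribution that is at most a constant times the volume sampling distribution. A small Gaussian sketch provides one. The tools are basic determinant identities, the Jensen and Cauchy--Schwarz inequalities, and two moments of the chi-square distribution.

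\subsection{Contributions}

{\bf Theories.}
Theorem~\ref{thm:det} is a deterministic error bound for the prototype model, valid for every symmetric matrix and every choice of columns. For completeness, Theorem~\ref{thm:lower} recovers the lower bound of \citet{wang2016} without computing a pseudoinverse.

{\bf Algorithms.}
Our main result is Theorem~\ref{thm:main}. It establishes \eqref{eq:goal} for a simpler algorithm, which we call \emph{sketch+volume}. The $o(1)$ term in the number of columns and the $nk^3\epsilon^{-2/3}$ term in the time both disappear. The entire proof, including the correctness of the sampler, is in Appendices~\ref{app:det} and~\ref{app:main}. Theorem~\ref{thm:adaptive} treats the near-optimal+adaptive algorithm itself. For that algorithm we quote only the constant-factor guarantee of its initialization step.

\subsection{Paper Organization}

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:theory} states the bounds that do not depend on an algorithm. Section~\ref{sec:alg} reviews earlier work and presents the two algorithms. The appendices contain the proofs.

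\section{Notation}\label{sec:notation}

Throughout, $\K=\sum_{i=1}^n\lambda_i\uu_i\uu_i^T$ is real symmetric, with orthonormal $\uu_i$ and $|\lambda_1|\ge\cdots\ge|\lambda_n|$. For a target rank $1\le k<n$ we write
\[
\K_k=\sum_{i\le k}\lambda_i\uu_i\uu_i^T,\qquad
\tau=\|\K-\K_k\|_F^2=\sum_{i>k}\lambda_i^2 .
\]
Given $\C$, let $\PP=\C\C^\dag$ be the orthogonal projector onto its range and let $\Q=\I_n-\PP$. Then \eqref{eq:model} reads $\tilde\K=\PP\K\PP$. We define
\[
\Delta(\C)\;=\;\|\Q\K_k\|_F^2\;=\;\sum_{i\le k}\|\Q\K\uu_i\|_2^2\;=\;\sum_{i\le k}\lambda_i^2\|\Q\uu_i\|_2^2 .
\]

For a matrix $\M$, let $\M_S$ consist of the columns indexed by $S$, and let $v(\M)=\det(\M^T\M)$ be the squared volume spanned by the columns. Let $e_j$ be the $j$-th elementary symmetric polynomial, with $e_0=1$. We use two textbook identities:
\begin{align}
v([\C,\y])&=v(\C)\,\|\Q\y\|_2^2, \label{eq:height}\\
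\sum_{|S|=j}v(\M_S)&=e_j(\text{eigenvalues of }\M\M^T). \label{eq:minors}
\end{align}
The first says that volume is base times height. The second is the formula for the sum of the principal minors of $\M^T\M$. When $\rk(\M)\ge c$, \emph{volume sampling} from $\M$ draws a set $S$ of size $c$ with probability proportional to $v(\M_S)$.

Costs are counted in real arithmetic, and the SVD of an $m\times n$ matrix is charged the usual $\OM(nm^2)$ time. As in \citet{wang2016}, the columns of $\K$ are read on demand, so $\K$ is not counted in the memory.

\section{Theories}\label{sec:theory}

Section~\ref{sec:det} reduces the error of the prototype model to $\Delta(\C)$. Section~\ref{sec:lower} recalls the lower bound.

\subsection{A Deterministic Error Bound}\label{sec:det}

The following theorem is proved in Appendix~\ref{app:det}.

\begin{theorem}\label{thm:det}
For every symmetric $\K\in\RB^{n\times n}$ and every $\C\in\RB^{n\times c}$,
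\[
\|\K-\tilde\K\|_F^2\;\le\;\tau+4\,\Delta(\C).
\]
If $\K$ is SPSD, the factor $4$ can be replaced by $2$.
\end{theorem}

The closest earlier statement is due to \citet{clarkson2017}; see also \citet[Section~4.1]{bakshi2020}. They obtain a relative-error bound for a two-sided projection from the spectral condition $\|\Q\K\|_2^2\le\epsilon\tau/k$. We borrow their idea of comparing $\K$ with $\PP\K_k\PP$ and expanding the square. Their condition implies $\Delta(\C)\le\epsilon\tau$. The advantage of $\Delta(\C)$ is that it is linear in $\Q$, so its expectation can be bounded without matrix concentration.

\subsection{Lower Bound}\label{sec:lower}

We state the lower bound of \citet[Theorem~2]{wang2016} in the limiting form that their construction gives. Appendix~\ref{app:lower} has a short calculation for the same matrices, up to scaling. The upper bounds do not use it.

\begin{theorem}[Lower Bound]\label{thm:lower}
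Let $k$ divide $n$ and let $k\le c<n$. There are $n\times n$ SPSD matrices $\K=\K(t)$, $t>0$, with $\tau=n-k$ and
\[
\liminf_{t\to\infty}\;\min_{\C=\K_S,\;|S|=c}\;\|\K-\tilde\K\|_F^2
\;\ge\;\frac{n-c}{n-k}\Big(1+\frac{2k}{c}\Big)\,\tau .
\]
\end{theorem}

\section{Column Sampling Algorithms}\label{sec:alg}

Section~\ref{sec:related} describes the work on which we build. Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:adaptive} returns to the near-optimal+adaptive algorithm.

\subsection{Related Work}\label{sec:related}

Volume sampling and adaptive sampling were introduced by \citet{deshpande2006}. \citet{guruswami2012} proved that volume sampling satisfies the one-sided bound $\EB\|\Q\K\|_F^2\le\frac{c+1}{c-k+1}\tau$. The expected residual along each eigenvector is also known \citep{rodomanov2020,derezinski2024}. Our Lemma~\ref{lem:volume} is a form of these results, and we prove it with a rank-one update of the kind used by \citet{mutny2020}. The obstacle is the cost: on an $n\times n$ matrix the sampler of \citet{guruswami2012} takes $\OM(n^3c)$ time.

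Two cheaper substitutes have been studied. The first is adaptive sampling of one column at a time. \citet{deshpandevempala2006} showed that it picks each subset with at most $c!$ times its volume sampling probability. The recent analysis of \citet{epperly2026}, applied to $\K^2$, gives a one-sided relative-error bound with $\OM(k/\epsilon+k\sqrt{\log k})$ columns.

The second substitute is the closest to our algorithm. \citet{deshpande2010} proposed volume sampling from a Gaussian sketch. They preserve all the volumes simultaneously by a theorem of \citet{magen2008}, which calls for order $c^2\log n$ rows and hence order $n^2c^2\log n$ time. We keep their scheme but average over the sketch. Lemma~\ref{lem:sketch} shows that $\OM(c)$ rows then suffice. We are not aware of an earlier statement of this lemma.

\subsection{The Sketch+Volume Algorithm}\label{sec:main}

Algorithm~\ref{alg:main} forms a Gaussian sketch of $\K$ and volume samples from it. Lines~\ref{line:svd}--\ref{line:pivot} are the standard sampler of \citet{hough2006} and \citet{kulesza2011}. We assume $c\le n$, since otherwise one can keep every column.

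\begin{algorithm}[t]
\caption{The Sketch+Volume Algorithm.}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} a symmetric $\K\in\RB^{n\times n}$, a column number $c\le n$, a sketch size $m\ge c+4$.
\STATE Draw a standard Gaussian $\Ome\in\RB^{m\times n}$ and form $\Y=\Ome\K$.
\STATE If $\rk(\Y)<c$, let $S$ index a basis among the columns of $\Y$ and return $\C=\K_S$.\label{line:low}
\STATE Compute the condensed SVD $\Y=\W\Si\V^T$, with singular values $\sigma_1,\dots,\sigma_\rho$.\label{line:svd}
\STATE Draw $J\subseteq\{1,\dots,\rho\}$ of size $c$ with probability proportional to $\prod_{j\in J}\sigma_j^2$. Set $\Z=\V_J$ and $S=\emptyset$.\label{line:J}
\STATE Repeat $c$ times: draw a row of $\Z$ with probability proportional to its squared norm, add its index to $S$, and project all rows of $\Z$ onto its orthogonal complement.\label{line:pivot}
\RETURN $\C=\K_S$.
\end{algorithmic}
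\end{algorithm}

\begin{theorem}[Sketch+Volume]\label{thm:main}
Let $\K\in\RB^{n\times n}$ be symmetric, let $k$ be a target rank, and let $\epsilon\in(0,1]$. With $c=\lceil 3k/\epsilon\rceil$ and $m=11c+3$, Algorithm~\ref{alg:main} returns at most $c$ columns of $\K$ such that
\[
\EB\big\|\K-\C\big(\C^\dag\K(\C^\dag)^T\big)\C^T\big\|_F^2\;\le\;(1+\epsilon)^2\,\|\K-\K_k\|_F^2 .
\]
In particular, \eqref{eq:goal} holds. The algorithm runs in $\OM(n^2c)$ time and $\OM(nc)$ memory.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Table~\ref{tab:compare} sets the theorem beside that of \citet{wang2016}.

\begin{table}[t]
\caption{Two ways to attain \eqref{eq:goal}. Passes are those made over $\K$ to choose the columns.}\label{tab:compare}
\begin{center}
\begin{tabular}{lcc}
\hline
 & Near-Optimal+Adaptive & Sketch+Volume\\
\hline
\#Columns & $3k\epsilon^{-1}(1+o(1))$ & $\lceil 3k\epsilon^{-1}\rceil$\\
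Time & $\OM(n^2c+nk^3\epsilon^{-2/3})$ & $\OM(n^2c)$\\
Memory & $\OM(nc)$ & $\OM(nc)$\\
\#Passes & $4$ & $1$\\
\#Selection stages & $3$ & $1$\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{The Near-Optimal+Adaptive Algorithm}\label{sec:adaptive}

Given columns $\C$, let $\R=\Q\K$ be the residual, with columns $\rr_j$. A round of \emph{adaptive sampling} of size $s$ appends $s$ independent columns of $\K$ to $\C$, the $j$-th with probability $\pi_j=\|\rr_j\|_2^2/\|\R\|_F^2$. Nothing is appended if $\R=\0$. Appendix~\ref{app:adaptive} derives the next theorem from Theorem~\ref{thm:det} and one variance calculation.

\begin{theorem}[Two Adaptive Rounds]\label{thm:adaptive}
Let $\K$ be symmetric, let $\beta,\epsilon>0$, and let $\C_0$ consist of random columns of $\K$ with $\EB\|\K-\C_0\C_0^\dag\K\|_F^2\le\beta\tau$. Apply a round of adaptive sampling of size $\lceil\beta k/\epsilon\rceil$ and then a round of size $\lceil k/\epsilon\rceil$. The resulting columns satisfy $\EB\|\K-\tilde\K\|_F^2\le(1+\epsilon)^2\tau$.
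\end{theorem}

The near-optimal+adaptive algorithm is this procedure with the initialization of \citet[Theorem~1.4]{boutsidis2014near}. For $2\le k<\rk(\K)$, $r>k$, and $\epsilon_0\in(0,1)$, that step selects $r$ columns in $\OM(n^2k/\epsilon_0+nrk^2)$ time and achieves
\[
\beta=(1+\epsilon_0)\Big(1+\big(1-\sqrt{k/r}\big)^{-2}\Big).
\]
With $\epsilon_0$ and $k/r$ of order $\epsilon^{2/3}$, we have $\beta=2+o(1)$ and $r=o(k/\epsilon)$ as $\epsilon\to0$. The total is then $3k\epsilon^{-1}(1+o(1))$ columns. The two adaptive rounds take $\OM(n^2c)$ time and $\OM(nc)$ memory, since the residual norms can be computed one column at a time. This recovers Theorem~3 of \citet{wang2016} for their own algorithm.

\subsection{Discussions}

For SPSD $\K$, any $c\ge k$, and any $m\ge c+4$, the proof of Theorem~\ref{thm:main} gives
\[
\EB\|\K-\tilde\K\|_F^2\;\le\;\Big(1+\exp\Big(\frac{4c}{m-c-3}\Big)\cdot\frac{2k}{c-k+1}\Big)\,\tau .
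\]
When $k\ll c\ll m$ the excess is $(1+o(1))\,2k\tau/c$. Thus the constant $2$ in Theorem~\ref{thm:lower} is asymptotically sharp. We do not claim that the constant $4$ for indefinite matrices is optimal. Like the near-optimal+adaptive algorithm, sketch+volume reads every entry of $\K$. It does not address the question of \citet{wang2016} on selection in time linear in $n$.

\section{Conclusions}

We have reproved the optimal $\OM(k/\epsilon)$ column bound for the prototype model by elementary means, with no loss in generality, column count, time, or memory. The excess error is at most $4\Delta(\C)$, volume sampling makes $\Delta(\C)$ small, and a sketch with $\OM(c)$ rows increases its expectation by at most a constant factor.

\appendix

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

\begin{proof}
Let $\B=\K-\K_k$ and
\[
\D\;=\;\K_k-\PP\K_k\PP\;=\;\Q\K_k+\PP\K_k\Q\;=\;\Q\K_k+\K_k\Q-\Q\K_k\Q .
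\]
The map $\X\mapsto\PP\X\PP$ is an orthogonal projection for the Frobenius inner product. Hence
\[
\|\K-\PP\K\PP\|_F^2\;\le\;\|\K-\PP\K_k\PP\|_F^2\;=\;\tau+\|\D\|_F^2+2\,\tr(\B\D).
\]
The matrices $\Q\K_k$ and $\PP\K_k\Q$ are orthogonal to each other, and $\|\PP\K_k\Q\|_F\le\|\K_k\Q\|_F=\|\Q\K_k\|_F$. So $\|\D\|_F^2\le2\Delta(\C)$. Since $\B\K_k=\K_k\B=\0$, the last expression for $\D$ gives
\[
\tr(\B\D)\;=\;-\tr(\B\Q\K_k\Q)\;=\;-\sum_{i\le k}\lambda_i\,(\Q\uu_i)^T\B(\Q\uu_i).
\]
This is at most $\Delta(\C)$, because $\|\B\|_2\le|\lambda_i|$ for $i\le k$. It is at most $0$ if $\K$ is SPSD.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Section~\ref{app:lemmas} analyzes exact volume sampling and the effect of the sketch. Section~\ref{app:finish} combines the two and checks the implementation.

\subsection{Key Lemmas}\label{app:lemmas}

In both lemmas we assume $k\le c\le\rk(\K)$. The sets $S$ and $T$ have size $c$, and $p_S=v(\K_S)/\sum_Tv(\K_T)$ is the volume sampling probability.

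\begin{lemma}\label{lem:volume}
$\displaystyle\sum_Sp_S\,\Delta(\K_S)\le\frac{k\,\tau}{c-k+1}$.
\end{lemma}

\begin{proof}
Fix $i\le k$. Let $\mu=(\lambda_1^2,\dots,\lambda_n^2)$, and let $\mu_{-i}$ be $\mu$ with its $i$-th entry deleted. Put $\y=\lambda_i\uu_i$ and $\M=[\K,\y]$. The eigenvalues of $\M\M^T=\K^2+\y\y^T$ are those in $\mu$, with $\mu_i$ doubled. Apply \eqref{eq:minors} with $j=c+1$ to $\M$ and to $\K$, and subtract. Only the column sets containing $\y$ remain:
\[
\sum_Sv([\K_S,\y])\;=\;\mu_i\,e_c(\mu_{-i}).
\]
Each monomial of $e_c(\mu_{-i})$ contains at least $c-k+1$ indices larger than $k$. It therefore occurs at least that many times in the expansion of $\big(\sum_{j>k}\mu_j\big)e_{c-1}(\mu_{-i})$. Thus
\[
(c-k+1)\,\mu_i\,e_c(\mu_{-i})\;\le\;\tau\,\mu_i\,e_{c-1}(\mu_{-i})\;\le\;\tau\,e_c(\mu)\;=\;\tau\sum_Tv(\K_T).
\]
By \eqref{eq:height}, the two displays give $\sum_Sp_S\|\y-\K_S\K_S^\dag\y\|_2^2\le\tau/(c-k+1)$. Now sum over $i\le k$.
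\end{proof}

\begin{lemma}\label{lem:sketch}
Let $\Ome\in\RB^{m\times n}$ be standard Gaussian with $m\ge c+4$, and volume sample $c$ columns from $\Ome\K$. Over both sources of randomness, every $S$ satisfies
\[
\PB\{S\text{ is drawn}\}\;\le\;\exp\Big(\frac{4c}{m-c-3}\Big)\,p_S .
\]
\end{lemma}

\begin{proof}
If $p_T=0$ then $v(\Ome\K_T)=0$, so we discard such sets. For the others, let $\U_T$ be an orthonormal basis of the range of $\K_T$. Then $v(\Ome\K_T)=\xi_T\,v(\K_T)$, where $\xi_T=v(\Ome\U_T)$. The matrix $\Ome\U_T$ is $m\times c$ standard Gaussian. By \eqref{eq:height}, every $\xi_T$ is therefore distributed as a product $\xi$ of independent $\chi^2_\nu$ variables, $\nu=m-c+1,\dots,m$.

The convexity of $x\mapsto1/x$ and the Cauchy--Schwarz inequality give
\[
\PB\{S\text{ is drawn}\}
\;=\;\EB\,\frac{p_S\,\xi_S}{\sum_Tp_T\,\xi_T}
\;\le\;p_S\sum_Tp_T\,\EB\,\frac{\xi_S}{\xi_T}
\;\le\;p_S\sqrt{\EB\,\xi^2\;\EB\,\xi^{-2}} .
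\]
This holds however the $\xi_T$ depend on one another. For $\nu>4$, the moments of order $2$ and $-2$ of $\chi^2_\nu$ are $\nu(\nu+2)$ and $1/((\nu-2)(\nu-4))$. Hence
\[
\EB\,\xi^2\;\EB\,\xi^{-2}
\;=\;\prod_{\nu=m-c+1}^m\Big(1+\frac4{\nu-2}\Big)\Big(1+\frac4{\nu-4}\Big)
\;\le\;\exp\Big(\frac{8c}{m-c-3}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of the Theorem}\label{app:finish}

{\bf The Error.}
Almost surely $\rk(\Y)=\min\{m,\rk(\K)\}$. If $\rk(\K)<c$, Line~\ref{line:low} therefore returns a basis of the range of $\K$, and $\tilde\K=\K$. Otherwise the algorithm volume samples from $\Y$, as we check below. For $m=11c+3$ the factor in Lemma~\ref{lem:sketch} is $\exp(2/5)<3/2$. Since $\Delta\ge0$, Theorem~\ref{thm:det} and the two lemmas yield
\[
\EB\|\K-\tilde\K\|_F^2
\;\le\;\tau+4\cdot\frac32\cdot\frac{k\,\tau}{c-k+1}
\;\le\;\Big(1+\frac{6\epsilon}{3-\epsilon}\Big)\tau
\;\le\;(1+\epsilon)^2\tau .
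\]
The last step uses $(2+\epsilon)(3-\epsilon)\ge6$ for $\epsilon\in(0,1]$. Jensen's inequality then gives \eqref{eq:goal}.

{\bf The Sampler.}
We recall the standard verification. The Cauchy--Binet formula gives
\[
v(\Y_S)=\sum_{|J|=c}\Big(\prod_{j\in J}\sigma_j^2\Big)\det(\V_{S,J})^2,
\]
where $\V_{S,J}$ is the submatrix with rows $S$ and columns $J$. So it suffices that, given $J$, Line~\ref{line:pivot} draws $S$ with probability $\det(\V_{S,J})^2$. After $t$ steps, $\Z$ is $\V_J$ times an orthogonal projector of rank $c-t$, so $\|\Z\|_F^2=c-t$. By \eqref{eq:height}, the squared norms of the rows, at the moments they are drawn, multiply to $\det(\V_{S,J})^2$. Each of the $c!$ orderings of $S$ thus has probability $\det(\V_{S,J})^2/c!$, as required.

{\bf The Cost.}
Forming $\Y$ column by column takes $\OM(n^2m)$ time. Lines~\ref{line:low} and~\ref{line:svd} take $\OM(nm^2)$ time, and Line~\ref{line:pivot} takes $\OM(nc^2)$ time. For Line~\ref{line:J}, tabulate $E_{b,j}=e_b(\sigma_1^2,\dots,\sigma_j^2)$ for $b\le c$ in $\OM(mc)$ time, using $E_{b,j}=E_{b,j-1}+\sigma_j^2E_{b-1,j-1}$. Then scan $j=\rho,\dots,1$, and accept $j$ with probability $\sigma_j^2E_{b-1,j-1}/E_{b,j}$ when $b\ge1$ indices are still needed. All stored arrays have $\OM(nm)$ entries. As $m=\OM(c)$ and $c\le n$, the totals are $\OM(n^2c)$ time and $\OM(nc)$ memory. \qed

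\section{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

We use the unbiased estimator of \citet{frieze2004} and \citet{deshpande2006}, multiplied by a shrinkage factor $\theta$.

\begin{proof}
Suppose that a round of size $s$ extends $\C$, with residual $\R$, to $\C'$. We claim that for every $\theta\in[0,1]$,
\begin{equation}\label{eq:round}
\EB\big[\Delta(\C')\,\big|\,\C\big]\;\le\;(1-\theta)^2\Delta(\C)+\theta^2\,\frac ks\,\|\R\|_F^2 .
\end{equation}
Both sides vanish if $\R=\0$. Otherwise fix $i\le k$, and let $\z$ be the average of $(\uu_i)_j\,\rr_j/\pi_j$ over the $s$ sampled indices $j$. Then $\EB\z=\R\uu_i$ and
\[
\EB\|\z-\R\uu_i\|_2^2\;\le\;\frac1s\sum_{j:\,\pi_j>0}(\uu_i)_j^2\,\frac{\|\rr_j\|_2^2}{\pi_j}\;\le\;\frac{\|\R\|_F^2}{s}.
\]
The vector $\C\C^\dag\K\uu_i+\theta\z$ lies in the range of $\C'$. Its expected squared distance from $\K\uu_i$ is
\[
\EB\|\R\uu_i-\theta\z\|_2^2\;\le\;(1-\theta)^2\|\R\uu_i\|_2^2+\theta^2\|\R\|_F^2/s .
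\]
Summing over $i\le k$ proves \eqref{eq:round}.

Let $\C_1$ and $\C_2$ be all the columns held after the first and second rounds. Taking $\theta=1$ in the first round gives $\EB\Delta(\C_1)\le\epsilon\tau$. The residual $\R_1$ of $\C_1$ satisfies $\|\R_1\|_F^2=\sum_{i=1}^n\|\R_1\uu_i\|_2^2\le\Delta(\C_1)+\tau$. Taking $\theta=1/2$ in the second round therefore gives
\[
4\,\EB\Delta(\C_2)\;\le\;\epsilon\tau+\epsilon(1+\epsilon)\tau\;=\;(2\epsilon+\epsilon^2)\,\tau .
\]
Theorem~\ref{thm:det} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Split the indices into $k$ blocks of size $n/k$, and let $\uu_i$ be the normalized indicator vector of block $i$. Put $\K=\I_n+t\sum_{i\le k}\uu_i\uu_i^T$, so that $\tau=n-k$. There are finitely many sets $S$, so we may fix one. If $S$ misses block $i$, then $\tilde\K\uu_i=\0$ and the error tends to infinity. Assume then that $S$ has $c_i\ge1$ indices in block $i$, for each $i$.

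Let $q_i=\|\Q\uu_i\|_2^2$. The projector $\PP$ is block diagonal, and $\Q\K\Q\succeq\Q$. Hence
\[
\|\K-\PP\K\PP\|_F^2=\|\Q\K\Q\|_F^2+2\|\PP\K\Q\|_F^2\;\ge\;n-c+2\sum_{i\le k}t^2q_i(1-q_i).
\]
Let $\x$ be the normalized indicator vector of the selected indices in block $i$, and let $a=\x^T\uu_i=\sqrt{c_ik/n}$. The selected columns of this block span the same space as their pairwise differences together with $\z=\x+ta\uu_i$, which is a multiple of their sum. The differences are orthogonal to both $\x$ and $\uu_i$. So $q_i$ is the squared distance from $\uu_i$ to the line spanned by $\z$, and \eqref{eq:height} gives
\[
q_i=\frac{v([\z,\uu_i])}{\|\z\|_2^2}=\frac{1-a^2}{\|\x+ta\uu_i\|_2^2}.
\]
As $t\to\infty$, we get $q_i\to0$ and $t^2q_i\to a^{-2}-1=n/(kc_i)-1$. Since $\sum_i1/c_i\ge k^2/c$, these limits add up to at least $k(n-c)/c$. The lower limit of the squared error is thus at least $(n-c)(1+2k/c)$.
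\end{proof}

\end{document}
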